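# The Variance Cost of Coupled Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Index-coupled resampling matches as many offspring as possible between two particle systems, but its marginals are multinomial and so have a large variance. We determine how far this variance can be reduced without losing the coupling. We consider one step of unbiased resampling, with $N$ equally weighted offspring and particles on the real line. Variance is measured on cumulative offspring counts, in the worst case. The expected number of unmatched offspring must always be within a factor $L$ of that of index-coupled resampling.

For $2\le L\le N$, we show that the smallest possible variance is of order
$$\frac{\log N}{\log(1+L/\log N)}.$$
It is of order $\log^2N$ for every fixed $L>1$, and of order $N$ for $L=1$. The lower bounds hold for all schemes and all couplings. The upper bounds for $L>1$ come from a new scheme that is simple to simulate. Its couplings are obtained by duality, and we do not give a fast algorithm to sample them.

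## 1 Introduction

In state space models, particle filters approximate the distribution of a latent state by weighted samples $(w^k,x^k)_{k=1}^N$. The resampling step draws ancestors $a^1,\ldots,a^N$ so that particle $j$ has $Nw^j$ offspring on average. Multinomial resampling draws the ancestors independently. Stratified and systematic resampling make them dependent, which removes most of the resampling noise when the particles are sorted (Gerber et al., 2019).

Jacob et al. (2016) resample two particle systems jointly, with applications to score estimation, parameter inference and unbiased smoothing. Their smoother needs trajectories of the two systems to coincide exactly. It relies on index-coupled resampling, which maximizes the probability of a match and has multinomial marginals. They also try systematic resampling with a shared uniform variable, and the average meeting time rises from fewer than eight iterations to more than 450 (their Appendix F.1). One may ask whether a better coupling, or another scheme, would give both a small variance and many matches.

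We answer this question for a single resampling step, up to constant factors. For particles on the line, the variance of the cumulative offspring counts can be lowered from order $N$ to order $\log^2N$, at the price of an arbitrarily small fixed percentage of extra mismatches. No scheme whose mismatches stay within a constant factor of the minimum does better in order. We also obtain the whole trade-off from there to the bounded variance of stratified resampling.

Section 2 defines the two criteria and reviews earlier work. Section 3 states the results and describes the new scheme, and Section 4 concludes. Proofs are in the appendices. Throughout, $N\ge100$, we write $i{:}j$ for $\{i,\ldots,j\}$, and $c,C$ are positive absolute constants that may change between occurrences.

## 2 Coupled resampling beyond multinomial marginals

### 2.1 Resampling variance

We identify a particle system on $\mathbb R$ with the measure $\mu=\sum_kw^k\delta_{x^k}$, and its offspring with the counting measure $O=\sum_{k=1}^N\delta_{x^{a^k}}$. The number of offspring of $x^j$ is $O^j$.

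A *resampling scheme* $r$ assigns to each finitely supported probability measure $\mu$ the law $r(\cdot|\mu)$ of a counting measure $O$ of mass $N$, with $\mathbb E[O]=N\mu$. Listing the offspring in random order gives the usual condition $\mathbb P(a^k=j)=w^j$. The *variance* of the scheme is
$$V(r)=\sup_\mu\,\sup_{x\in\mathbb R}\ \mathbb V\big[O((-\infty,x])\big].$$
By summation by parts and Minkowski's inequality, $V(r)/N^2$ is the largest variance of $N^{-1}\sum_k\varphi(x^{a^k})$ over all $\mu$ and all test functions $\varphi$ of total variation one. Multinomial resampling has $V=N/4$. Sorted stratified and sorted systematic resampling have $V=1/4$.

### 2.2 Coupling cost

The number of offspring that cannot be paired with an identical offspring of the other system is
$$d(O,\tilde O)=\tfrac12\sum_x|O(\{x\})-\tilde O(\{x\})|.$$
Let $\mathcal W(\mu,\tilde\mu)$ be the minimum of $\mathbb E[d(O,\tilde O)]$ over all couplings of $r(\cdot|\mu)$ and $r(\cdot|\tilde\mu)$. The coupling may depend on both systems in any way.

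Jensen's inequality gives $\mathcal W(\mu,\tilde\mu)\ge N\|\mu-\tilde\mu\|$, where $\|\mu-\tilde\mu\|=\frac12\sum_x|\mu(\{x\})-\tilde\mu(\{x\})|$. Index-coupled resampling, with particles labelled by their locations, attains this bound. We therefore define the *coupling cost* of a scheme as
$$L(r)=\sup_{\mu\ne\tilde\mu}\frac{\mathcal W(\mu,\tilde\mu)}{N\|\mu-\tilde\mu\|}\ \ge1,$$
and we study
$$V_N^\star(L)=\inf\{V(r):L(r)\le L\}.$$
Our lower bounds use only measures on $N$ fixed locations. Our upper bounds allow arbitrary finite supports, so a shared particle need not have the same rank in both systems.

### 2.3 Existing approaches

Index coupling was used by Chopin and Singh (2015) to analyse particle Gibbs, and Lee et al. (2020) study the resulting meeting times. Low-variance schemes for a single system are studied by Gerber et al. (2019) and Li et al. (2022). In survey sampling, Grafström and Matei (2018) propose methods that aim at both spatial balance and a large overlap between samples, and assess them by simulation.

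The closest positive results concern correlated rounding. Chen et al. (2017) round vectors of length $n$ along a binary tree, with coupling cost $O(\log n)$. Naor et al. (2025) improve this to the logarithm of the sample size. These works require counts in $\{0,1\}$ and a single source of randomness for all inputs, and they impose no constraint on $V$. Rounding along a tree, which also appears in Crisan and Lyons (2002), is the precursor of the point on our curve where $L$ and $V$ are both of order $\log N$. We have not found in the literature the optimal variance at bounded coupling cost, or the full curve.

Our proofs borrow ideas from other areas.

- The lower bound uses logarithmic cut-off functions, as in the rigidity theory of point processes (Ghosh and Peres, 2017). It also reads counts modulo one, as in Aizenman et al. (2001).
- The construction combines dithering (Schuchman, 1964), noise attached to a tree of intervals as in private counting (Dwork et al., 2010), and skip lists (Pugh, 1990).
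- The form of the answer is reminiscent of the trade-offs for dynamic partial sums (Pătraşcu and Demaine, 2006).

## 3 The trade-off between variance and coupling cost

### 3.1 Optimal variance

**Theorem 3.1.** For all $2\le L\le N$,
$$c\,\frac{\log N}{\log(1+L/\log N)}\ \le\ V_N^\star(L)\ \le\ C\,\frac{\log N}{\log(1+L/\log N)}.$$

**Theorem 3.2.** For all $0\le\varepsilon\le1$, with the convention $0^{-2}=\infty$,
$$c\min\{N,\ \varepsilon^{-2}+\log^2N\}\ \le\ V_N^\star(1+\varepsilon)\ \le\ C\min\{N,\ \varepsilon^{-2}\log^2N\}.$$

The main regimes are as follows.

| Allowed coupling cost | Order of the optimal variance |
|---|---|
| $L=1$ | $N$ |
| fixed $L>1$ | $\log^2N$ |
| $2\le L\le\log N$ | $(\log^2N)/L$ |
| $L=N^\alpha$, fixed $\alpha\in(0,1]$ | $1$ |

Thus multinomial resampling is optimal up to a constant if no extra mismatch is tolerated, and very far from optimal once one percent is tolerated. Both theorems are proved in Appendix C, using the two results below.

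### 3.2 Changing a single weight

The lower bound of Theorem 3.1 already appears for moderate, random weights. Fix $x^1<\cdots<x^N$. Draw unnormalized weights $g^1,\ldots,g^N$ independently and uniformly from $\{3,5\}$, and draw $K$ uniformly from $1{:}N$, independently of them. Let $\tilde g$ equal $g$, except that $\tilde g^K=8-g^K$. Denote the normalized weights by $w,\tilde w$ and the associated measures by $\mu,\tilde\mu$. Then $N\|\mu-\tilde\mu\|\le2/3$, so index-coupled resampling loses less than one offspring on average. Define the average variance
$$\bar V(r)=\frac1N\sum_{i=1}^N\mathbb E\big[\mathbb V[O^1+\cdots+O^i\mid g]\big]\ \le V(r).$$

In a conditional particle filter the reference particle must survive. If it is particle $K$, the offspring counts follow the *conditional version* of $r$, which has density $O^K/(Nw^K)$ with respect to $r(\cdot|\mu)$ (see Finke et al., 2026).

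**Theorem 3.3.** There is an absolute constant $c_0>0$ with the following property. If $L\ge1$ and
$$\bar V(r)\le c_0\frac{\log N}{\log(1+L/\log N)},$$
then $\mathbb E[d(O,\tilde O)]\ge L$ for every coupling of $r(\cdot|\mu)$ and $r(\cdot|\tilde\mu)$. Here the expectation includes $g$ and $K$. The same holds for the conditional versions with reference particle $K$, provided that $r$ always satisfies $\mathbb V[O^j]\le Nw^j$.

The last condition holds for stratified and systematic resampling. The locations serve only to order the particles, so the theorem also covers the unsorted forms of these schemes.

The proof is in Appendix A, and its idea is as follows. Changing $g^K$ changes the expected number of offspring near $x^K$ by about one half. If the variance is small, this half is visible, modulo one, in smoothed counts over many nested neighbourhoods of $x^K$. Adding or removing an offspring changes all but at most one of these counts by an integer. The neighbourhoods must therefore be corrected separately.

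### 3.3 A new resampling scheme

#### 3.3.1 Algorithm

The scheme cuts the axis $[0,N]$ of cumulative expected counts into random blocks. It perturbs the block boundaries by hierarchical noise, rounds them, and resamples multinomially inside each block. It has two parameters, used in one of two ways:

- the *uniform case*, with $\sigma=0$ and an integer $b\ge2$;
- the *Gaussian case*, with $\sigma\ge2$ and $b=2$.

Set $J=\lceil\log N/\log b\rceil$ and $M=30J(1+\sigma^2)$. Let $\chi$ be the projection of $\mathbb R$ onto $[-M/3,M/3]$.

**Algorithm 1 (Dithered resampling).**

1. Draw a Poisson process $\Pi$ of rate $1/M$ on $(0,N)$. Give its points independent levels, with $\mathbb P(\text{level}\ge j)=b^{-j}$ for $j\ge0$. For $j\in0{:}J-1$, the points of level at least $j$ divide $[0,N)$ into left-closed intervals, called *$j$-cells*.
2. For each $j$, give each $j$-cell an independent variable $\zeta=W+\sigma Z$, where $W$ is uniform on $[-\frac12,\frac12]$ and $Z$ is an independent standard normal. Let $\xi(u)$ be the sum of the $J$ variables of the cells containing $u$.
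3. Call $p\in\Pi\cap[M,N-M]$ a *cut* if $\Pi$ has no point in $(p-M,p)$. List the cuts as $p_1<\cdots<p_n$, and set $p_0=0$ and $p_{n+1}=N$.
4. Set $H_0=0$, $H_{n+1}=N$, and $H_k=\lfloor p_k+\chi(\xi(p_k))+U_k\rfloor$ for $k\in1{:}n$, with $U_k$ independent and uniform on $[0,1)$.
5. Draw $H_{k+1}-H_k$ independent uniform points in each *block* $[p_k,p_{k+1}]$. For each drawn point $u$, output the quantile $\min\{x:N\mu((-\infty,x])\ge u\}$.

Consecutive cuts are at least $M$ apart and $|H_k-p_k|<M/3+1$. Every block therefore receives at least one point.

#### 3.3.2 Theoretical properties

**Theorem 3.4.** Algorithm 1 defines a resampling scheme $r$. For an absolute constant $C_0\ge1$, it satisfies:

- in the uniform case, $V(r)\le C_0J$ and $L(r)\le C_0bJ$;
- in the Gaussian case,
$$V(r)\le C_0\sigma^2\log N,\qquad L(r)\le1+C_0\Big(\frac{\sqrt{\log N}}{\sigma}+\frac{\log N}{\sigma^2}\Big).$$

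The proof is in Appendix B. Moving weight from one particle to another shifts all the cuts between them. A shift by exactly one moves only one offspring, and the noise makes a fractional shift behave like a mixture of integer shifts.

#### 3.3.3 Practical considerations

For $N$ sorted particles, the algorithm runs in expected time $O(N)$ if the uniform points are generated in order. Steps 1 to 4 do not depend on $\mu$.

The coupling that attains the bound on $L(r)$ solves a finite transport problem, whose size is exponential in $N$. Theorem 3.4 thus shows what is statistically achievable. It does not provide a practical coupled sampler.

## 4 Discussion

For one resampling step on the line, the variance of index-coupled resampling can be improved by a factor of order $N/\log^2N$ at bounded coupling cost, and by no more. A scheme with bounded variance loses a power of $N$ offspring on average when a single weight changes as in Section 3.2, however it is coupled.

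Our cost counts exact mismatches, as is relevant for unbiased smoothing. It does not limit couplings that only need offspring to be close, such as sorted resampling for likelihood comparisons. We have not derived bounds on meeting times, and for conditional resampling we prove only the lower bound. Further open problems are an efficient coupled sampler for Algorithm 1, and the gap of at most $\log^2N$ in Theorem 3.2 as $\varepsilon\to0$.

**Appendices.** Appendix A proves Theorem 3.3 and Appendix B proves Theorem 3.4. Appendix C deduces Theorems 3.1 and 3.2.

## A Lower bound for a single change of weight

Fix an integer $m\ge1$. Put $\Lambda=\log(N/20)\ge\frac13\log N$, $\eta=\Lambda/m$ and $\rho_j=e^{j\eta}$. For $j\in0{:}m-1$, let $T_j$ have density $1/(\eta\rho)$ on $(\rho_j,\rho_{j+1})$, and set $s_j(\theta)=\mathbb E[\sin(\theta\lceil T_j\rceil)]$. We first bound these Fourier multipliers.

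**Lemma A.1.** We have
$$B:=\sup_{0<\theta\le\pi}\sum_js_j(\theta)^2\le C\eta^{-1}\log(1+1/\eta).$$

### A.1 Proof of Lemma A.1

For $1\le u\le v$,
$$\Big|\int_u^v\sin(\theta\lceil\rho\rceil)\frac{d\rho}\rho\Big|\le\min\Big\{2\theta v,\ \frac{\pi}{\theta u},\ 6\Big\}.$$
The first bound uses $\lceil\rho\rceil\le2\rho$. The second follows from the second mean value theorem, because a primitive of $\sin(\theta\lceil\rho\rceil)$ has oscillation at most $1/\sin(\theta/2)\le\pi/\theta$. The third follows from the first two by splitting the integral at $1/\theta$.

With $u_j=\theta\rho_j$, we thus have
$$|s_j|\le\eta^{-1}\min\{2u_{j+1},\ \pi/u_j,\ 6\}.$$
Directly from the definition, we also have $|s_j|\le\min\{1,2u_{j+1}\}$.

Suppose $\eta\ge1$. The indices with $u_{j+1}\le1$ and those with $u_j\ge1$ give two geometric series, and at most one index remains. Hence $B\le C/\eta^2$.

Suppose $\eta<1$. The indices with $u_{j+1}\le1$ and those with $u_j\ge1/\eta$ give geometric series bounded by $C/\eta$. At most $2+\eta^{-1}\log(1/\eta)$ indices remain, and each contributes at most one. Both cases give the stated bound. ∎

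### A.2 Proof of Theorem 3.3

*Nested neighbourhoods.* Read particle indices modulo $N$, and define vectors $\omega_{jk}$ by
$$\omega_{jk}^i=\mathbb P\big(i\in\{k-\lceil T_j\rceil+1,\ldots,k+\lceil T_j\rceil\}\big).$$
Then $\omega_{jk}^k=1$, and $\omega_{jk}$ has at most $N/5$ non-zero entries. For fixed $i$ and $k$, the event in this definition says that $T_j$ exceeds a threshold which does not depend on $j$. The $T_j$ have disjoint ranges, so $\omega_{jk}^i\notin\{0,1\}$ for at most one $j$.

*The smoothed counts fluctuate little.* The sequence $D^i=\sum_{l\le i}(O^l-Nw^l)$ extends periodically, because $D^N=0$. We have
$$e_{jk}:=\omega_{jk}\cdot(O-Nw)=\sum_l\mathbb P(\lceil T_j\rceil=l)\,(D^{k+l}-D^{k-l}).$$
This is a convolution whose multiplier has modulus $2|s_j(\theta)|$. Parseval's identity gives
$$\sum_{j,k}e_{jk}^2\le4B\sum_i(D^i)^2.$$

Let $Q=m^{-1}\sum_j\min(1,e_{jK}^2)$, and define $\tilde e_{jk}$ and $\tilde Q$ in the same way from $\tilde O-N\tilde w$. The pairs $(g,K)$ and $(\tilde g,K)$ have the same law, and each has independent components. For the unconditional scheme, Lemma A.1 therefore gives
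$$\mathbb E[Q]=\mathbb E[\tilde Q]\le q:=\frac{4B\bar V(r)}m\le C\,\bar V(r)\,\frac{\log(1+m/\Lambda)}{\Lambda}.\tag{1}$$

For the conditional version, the density $O^K/(Nw^K)$ has second moment at most $1+1/(Nw^K)\le4$. Since $Q^2\le Q$, the Cauchy–Schwarz inequality gives $\mathbb E[Q]\le2\sqrt q$. The same holds for $\tilde Q$.

*Their means move by about one half.* Write $\tilde S=\sum_i\tilde g^i$. Since $\omega_{jK}^K=1$,
$$N\,\omega_{jK}\cdot(\tilde w-w)=\pm\frac{2N}{\tilde S}\,(1-\omega_{jK}\cdot w).\tag{2}$$
Here $2N/\tilde S\in[2/5,2/3]$ and $0\le\omega_{jK}\cdot w\le1/3$. The absolute value of (2) thus lies in $[1/4,3/4]$, where $\cos(2\pi\,\cdot)\le0$.

*A test function.* Define
$$\Phi(o)=\sum_{j=0}^{m-1}\cos\big(2\pi\,\omega_{jK}\cdot(o-Nw)\big).$$
Changing one coordinate of $o$ by one alters at most one term. Hence $|\Phi(o)-\Phi(\tilde o)|\le4d(o,\tilde o)$.

From $\cos(2\pi e)\ge1-2\pi^2\min(1,e^2)$ we get $\Phi(O)\ge m(1-2\pi^2Q)$. By (2), the $j$-th term of $\Phi(\tilde O)$ is at most
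$$\min(1,2\pi|\tilde e_{jK}|)\le\tfrac12+2\pi^2\min(1,\tilde e_{jK}^2).$$
Under any coupling, it follows that
$$4\,\mathbb E[d(O,\tilde O)]\ge m\big(\tfrac12-2\pi^2\,\mathbb E[Q+\tilde Q]\big).$$

Take $m=\lceil16L\rceil$, so that $m/\Lambda\le51L/\log N$. If $c_0$ is small enough, (1) gives $q\le10^{-6}$. The bracket is then at least $1/4$ for both versions of the scheme, and $\mathbb E[d(O,\tilde O)]\ge m/16\ge L$. ∎

## B Validity of dithered resampling

We use two standard facts.

- *Kantorovich duality.* The distance $\mathcal W(\mu,\tilde\mu)$ is the supremum of $\mathbb E[\Phi(O)]-\mathbb E[\Phi(\tilde O)]$ over functions $\Phi$ that are 1-Lipschitz for $d$.
- *The Mecke formula* (Last and Penrose, 2017, Chapter 4). For a Poisson process $\Pi$ of intensity $\nu$ and for $F\ge0$,
$$\mathbb E\sum_{u\in\Pi}F(u,\Pi\setminus\{u\})=\int\mathbb E[F(u,\Pi)]\,\nu(du).$$
The same holds for pairs of distinct points, with $\nu\otimes\nu$.

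We first state a lemma that turns control of integer shifts into control of fractional shifts. We write $1_I$ for the indicator vector of a set $I$.

**Lemma B.1.** Let $\Gamma:\mathbb R^R\to\mathbb R$ be Lipschitz, with $|\Gamma(z+1_I)-\Gamma(z)|\le1$ for all $z$ and all intervals $I\subset1{:}R$. Let $\zeta$ have independent coordinates distributed as in step 2, and put $\bar\gamma(s)=\mathbb E[\Gamma(\zeta+s1_{1:R})]$. Then $\bar\gamma$ is $R$-Lipschitz. If $\sigma\ge2$, then moreover
$$|\bar\gamma'|\le C\Big(1+\frac R{\sigma^2}\Big),\qquad|\bar\gamma''|\le C\Big(1+\frac R{\sigma^2}\Big)\frac{\sqrt R}\sigma.$$

### B.1 Proof of Lemma B.1

Let $\Gamma_v(z)=\mathbb E[\Gamma(z+W+\sqrt v\,Z)]$, where $W$ and $Z$ are now vectors. Each $\Gamma_v$ inherits the hypothesis on $\Gamma$. Let $\kappa(v,m)$ be the largest Lipschitz constant of $s\mapsto\Gamma_v(z+s1_I)$, over all $z$ and all intervals $I$ with $|I|\le m$. It is non-increasing in $v$ and subadditive in $m$.

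Averaging over a uniform coordinate turns a partial derivative into a unit difference. Hence $\kappa(0,1)\le1$, and so $\kappa(v,R)\le R$.

Let $|I|\le m$. The matrix $m\,\mathrm{Id}-1_I1_I^{\mathsf T}$ is positive semi-definite. Along the direction $1_I$, the function $\Gamma_{v+m}$ is therefore an average of convolutions $\psi*\phi$. Here $\phi$ is the standard normal density, and $\psi$ is a restriction of $\Gamma_v$ to a line in that direction.

With $\upsilon$ the uniform density on $[-\frac12,\frac12]$, write
$$\psi*\phi=\psi*\upsilon*\phi+\psi*(\phi-\upsilon*\phi).$$
The first term is 1-Lipschitz. For the second, $\|\phi-\upsilon*\phi\|_1\le\frac14\|\phi'\|_1\le\frac15$. Thus
$$\kappa(v+m,m)\le1+\tfrac15\,\kappa(v,m).$$

For even $m$, subadditivity then gives $\kappa(2m,m)\le1+\frac25\kappa(m,m/2)$. By induction from $\kappa(2,1)\le1$, we have $\kappa(2m,m)\le5/3$ for every power of two $m$. For $v\ge2$, choose such an $m$ in $(v/4,v/2]$. This gives
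$$\kappa(v,R)\le\tfrac53(1+4R/v),$$
which bounds $\bar\gamma'$.

Finally, the same Gaussian decomposition writes $\bar\gamma$ as an average of restrictions of $\Gamma_{\sigma^2/2}$, convolved with a normal density of variance $\sigma^2/(2R)$. Hence $|\bar\gamma''|\le\kappa(\sigma^2/2,R)\sqrt{2R}/\sigma$. ∎

### B.2 Unbiasedness and variance

*Block lengths.* Call a Poisson process *admissible* if it has rate $1/M$ on $(0,N)$, except on a set of length at most one where its rate is zero. Call a window of length $2M$ *favourable* if its first half contains no point and its second half contains at least one. This has probability at least $1/5$. A favourable window inside $[0,N-M]$ contains a cut.

Given $u$, lay consecutive windows leftwards from $u-2M$ and rightwards from $u+2M$. On each side, stop at the first favourable window inside $[0,N-M]$, or at the end of $[0,N]$. For any admissible process, the length $Y(u)$ of the interval so spanned satisfies
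$$\mathbb E[Y(u)]\le CM.\tag{3}$$
The block containing $u$ has length at most $Y(u)$. This remains true if points are added, or cuts are removed, at distance less than $2M$ from $u$.

*Moments.* Given $\Pi$, the noise is symmetric and $\chi$ is odd. Thus
$$\mathbb E[H_k\mid\Pi]=p_k,\qquad\mathbb V[H_k\mid\Pi]\le J(\tfrac1{12}+\sigma^2)+\tfrac14\le M.\tag{4}$$
Let $u=(1-\vartheta)p_k+\vartheta p_{k+1}$ with $\vartheta\in[0,1]$. The number of drawn points in $[0,u]$ is $H_k+\mathrm{Binomial}(H_{k+1}-H_k,\vartheta)$. Given $\Pi$, it has mean $u$ and variance at most $M+Y(u)/4$.

Taking $u=N\mu((-\infty,x])$ shows that $\mathbb E[O]=N\mu$ and that $V(r)\le CM$. This proves both variance bounds of Theorem 3.4.

*Truncation.* Let $\mathcal E$ be the event that $|\xi(p_k)|>M/3$ for some cut. It is impossible in the uniform case. In the Gaussian case, it requires one of at most $N\le2^J$ centred normal variables of variance $J\sigma^2$ to exceed $10J\sigma^2$ in absolute value. Given the points, levels and cuts, we thus have in both cases
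$$\mathbb P(\mathcal E)\le C/(MN^2).\tag{5}$$

### B.3 Modifying the cuts and the cells

Fix a function $\Phi$ that is 1-Lipschitz for $d$. A *layout* is a finite set of points with levels, some of which are declared to be cuts. The cuts must be at distance at least $M$ from one another and from $0$ and $N$. Steps 2, 4 and 5 make sense for any layout, and (4) and (5) still hold. Let $\Psi$ be the expectation of $\Phi(O)$ given the layout. We write $\Psi(\mu,\Pi)$ when the cuts are those of step 3.

For integers $0=h_0\le h_1\le\cdots\le h_n\le h_{n+1}=N$, let $f(h)$ be the expectation of $\Phi(O)$ when step 5 is run with $H=h$. By sharing drawn points within each block, $f$ is 1-Lipschitz for the metric
$$\tfrac12\sum_{k=0}^n\big|(h_{k+1}-h_k)-(h'_{k+1}-h'_k)\big|.$$
Extend $f$ to $\mathbb Z^n$ with the same Lipschitz constant, and set $G(z)=\mathbb E[f(\lfloor z+U\rfloor)]$.

Then $|G(z+1_I)-G(z)|\le1$ for every interval $I\subset1{:}n$. Also, $G$ interpolates $f$ linearly in each coordinate, so it is 1-Lipschitz in each coordinate. Write $p$ and $\xi$ for the vectors of cut positions and of the noise at the cuts. By (5) and the Cauchy–Schwarz inequality,
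$$\Psi=\mathbb E[G(p+\chi(\xi))],\qquad\big|\Psi-\mathbb E[G(p+\xi)]\big|\le C.\tag{6}$$

Suppose that an interval is partitioned into $R$ cells, possibly of different levels. Consecutive cells contain consecutive cuts. So $G(p+\xi)$, as a function of the variables of these $R$ cells, satisfies the hypothesis of Lemma B.1.

**Lemma B.2.**

(i) Removing a cut from a layout changes $\Psi$ by at most $C\sqrt\ell$, where $\ell$ is the length of the merged block.

(ii) If $\Pi$ is admissible and a point $u$ is given an independent level, then
$$\mathbb E\big|\Psi(\mu,\Pi\cup\{u\})-\Psi(\mu,\Pi)\big|\le C\sqrt M.$$

*Proof.* (i) Use the same values of $H$ at all the other cuts. Consider the number of drawn points in the left-hand part of the merged block. It has the same mean with and without the cut. By (4), its variance is at most $4M+\ell/4\le C\ell$ in both cases. Given this number, the points in each part are independent and uniform. The two outputs can thus be coupled at a distance no larger than the difference between the two numbers.

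(ii) First insert $u$ while keeping the old cuts. For each $j\le J-1$ that does not exceed the level of $u$, the $j$-cell containing $u$ is split. Its right-hand part receives a fresh variable $\zeta'$ in place of $\zeta$. Make these replacements in increasing order of $j$.

The replacement at $j=0$ affects no cut. For $j\ge1$, the right-hand part is a union of $R_j$ of the new $(j-1)$-cells. We have $\mathbb E[R_j]\le b$, and $R_j$ depends only on $\Pi$ and the position of $u$. By Lemma B.1, the replacement changes $\mathbb E[G(p+\xi)]$ by at most
$$R_j\,\mathbb E|\zeta-\zeta'|\le CR_j(1+\sigma).$$
It is needed with probability $b^{-j}$. Summing over $j$ and using (6), the expected change in $\Psi$ is at most $C(1+\sigma)\le C\sqrt M$.

Now update the cuts. The first point after $u$ may cease to be a cut, if it is within $M$ of $u$. Then $u$ may become a cut. Nothing else changes. By (i) and (3), these two operations cost at most $C\sqrt M$ in expectation. ∎

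### B.4 Proof of Theorem 3.4

It remains to bound $L(r)$. We can pass from $\mu$ to $\tilde\mu$ by finitely many transfers of mass between two locations. Each transfer can be taken of size at most $1/N$, with total size $\|\mu-\tilde\mu\|$. By the triangle inequality and symmetry, it suffices to treat
$$\mu_t=\mu+\frac tN(\delta_y-\delta_{y'}),\qquad y<y',\qquad0\le t\le\Delta\le\min\{1,N\mu(\{y'\})\}.$$

Put $u_-=N\mu((-\infty,y])$ and $u_+=N\mu((-\infty,y'))$. Let $\Pi_0$ be $\Pi$ without its points in $(u_+,u_++\Delta)$. Obtain $\Pi_t$ by shifting the points of $\Pi_0$ in $(u_-,u_+)$ to the right by $t$. We call these the *moving* points. Each $\Pi_t$ is admissible. The order of the points does not change, so the noise at each point can be kept fixed. Write $\Psi_t=\Psi(\mu_t,\Pi_t)$.

**Step 1: the end points.** Each of $\Pi_0$ and $\Pi_\Delta$ is a Poisson process of rate $1/M$ with one interval of length $\Delta$ left empty. Fill this interval with Poisson points, added one at a time from left to right. The Mecke formula and Lemma B.2(ii) give
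$$\big|\mathbb E[\Psi(\mu_t,\Pi)]-\mathbb E[\Psi_t]\big|\le C\Delta/\sqrt M,\qquad t\in\{0,\Delta\}.\tag{7}$$

**Step 2: jumps.** As $t$ grows, the set of cuts changes in only two ways, and almost surely one cut at a time.

- A moving point crosses $M$ or $N-M$. Its initial position then lies in a set of length at most $2\Delta$.
- The gap between a moving point and an adjacent fixed point crosses $M$. The pair then initially straddles $u_-$ or $u_+$, with a gap within $\Delta$ of $M$. It lies in a set of area at most $CM\Delta$.

Both sets have intensity measure at most $C\Delta/M$. The point or pair determines the crossing time. In the Mecke formula, the remaining points form an admissible process at that time. By Lemma B.2(i) and (3), the absolute jumps of $\Psi_t$ have expected sum at most $C\Delta/\sqrt M$.

**Step 3: the number of moving cells.** Partition the union of the 0-cells of the moving points into maximal cells, and let $R$ be their number.

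A maximal cell below level $J-1$ has a parent that meets this union without being contained in it. That parent contains the first or the last moving point. The parent cell containing a given point has at most $2b-1$ children in expectation: one, plus on each side at most a geometric number with mean $b-1$. The expected number of $(J-1)$-cells is at most $1+Nb^{1-J}\le1+b$. Therefore
$$\mathbb E[R]\le2(J-1)(2b-1)+1+b\le4bJ.\tag{8}$$

**Step 4: the derivative between jumps.** Condition on $\Pi_0$ and its levels. Between jumps, $\Psi_t=\sum_h\mathbb P(H=h)f(h)$ is a finite sum of products of Lipschitz functions of $t$. Let $I$ be the interval of indices of the moving cuts.

If $I$ is empty, the law of $H$ does not depend on $t$. Only one block is affected, say of length $\ell$. The law of each of its offspring changes at rate $1/\ell$ in total variation, and it has $\ell$ offspring on average. Hence $|\Psi_t'|\le1$.

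Otherwise, two blocks are affected. The block ending at the first moving cut gains mass at $y$, and the block starting at the last moving cut loses mass at $y'$. Denote their lengths by $\ell_-$ and $\ell_+$, their counts by $n_-$ and $n_+$, and the laws of their offspring by $\pi_-$ and $\pi_+$. Then
$$\frac{d\pi_-}{dt}=\frac{\delta_y-\pi_-}{\ell_-},\qquad\frac{d\pi_+}{dt}=\frac{\pi_+-\delta_{y'}}{\ell_+}.$$

Define $f_-$ like $f$, with one offspring of the first block replaced by $y$. Define $f_+$ with one offspring of the second block replaced by $y'$. Then $|f_\pm-f|\le1$. Freeze $G$ and $p$ at time $t$, and set $\gamma(s)=\mathbb E[G(p+s1_I+\chi(\xi))]$. For almost every $t$, the product rule gives
$$\Psi_t'=\gamma'(0)+\mathbb E\Big[\frac{n_-}{\ell_-}(f_--f)(H)\Big]+\mathbb E\Big[\frac{n_+}{\ell_+}(f-f_+)(H)\Big].\tag{9}$$

Let $\bar\gamma$ be defined like $\gamma$, but without $\chi$. By (5), $\gamma-\bar\gamma$ has Lipschitz constant at most $2N\,\mathbb P(\mathcal E)\le C/M$. Lemma B.1 applies to $\bar\gamma$, with the $R$ cells of Step 3. The last two terms of (9) are each at most one in absolute value, since $\mathbb E[n_\pm]=\ell_\pm$. We obtain
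$$|\Psi'_t|\le R+C\quad\text{(uniform case)},\qquad|\Psi'_t|\le C(1+R/\sigma^2)\quad\text{(Gaussian case)}.\tag{10}$$

**Step 5: a cancellation.** Consider the Gaussian case with $R\le\sigma^2$. We make three replacements in (9). Each introduces an error of at most $C(\sqrt R/\sigma+M^{-1/2})$.

1. Replace $\gamma'(0)$ by $\gamma(1)-\gamma(0)=\mathbb E[f(H+1_I)-f(H)]$. This uses the bounds on $\bar\gamma''$ and on $\gamma-\bar\gamma$.
2. Replace $n_\pm/\ell_\pm$ by one. By (4), $\mathbb E|n_\pm/\ell_\pm-1|\le2/\sqrt M$.
3. Replace $H$ by $H+1_I$ in the middle term. Without truncation, this amounts to shifting $R$ independent $\mathcal N(0,\sigma^2)$ variables by one. The two laws are therefore within $\sqrt R/\sigma+2\mathbb P(\mathcal E)$ in total variation.

The vector $H+1_I$ has non-negative block counts, because $n_+\ge1$. After the replacements, (9) telescopes to
$$\mathbb E[f_-(H+1_I)-f_+(H)].$$
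Both terms use $n_-$ random offspring in the first block and $n_+-1$ in the second. They differ only in one further offspring, placed at $y$ or at $y'$. The difference is thus at most one in absolute value.

Using (10) when $R>\sigma^2$, we conclude that in the Gaussian case
$$|\Psi_t'|\le1+C\big(\sqrt R/\sigma+R/\sigma^2+M^{-1/2}\big).\tag{11}$$

**Conclusion.** Integrate (10) or (11) over $[0,\Delta]$, and average using (8) and Jensen's inequality. Add the jumps of Step 2 and the terms (7), and take the supremum over $\Phi$. In the uniform case, $\mathcal W(\mu_0,\mu_\Delta)\le CbJ\Delta$. In the Gaussian case,
$$\mathcal W(\mu_0,\mu_\Delta)\le\Delta\big(1+C(\sqrt J/\sigma+J/\sigma^2)\big).$$
Since $N\|\mu_0-\mu_\Delta\|=\Delta$ and $J\le2\log N$, the theorem follows. ∎

## C Proofs of Theorems 3.1 and 3.2

### C.1 Proof of Theorem 3.1

*Lower bound.* If $L(r)\le L$, the systems of Section 3.2 can be coupled with $\mathbb E[d(O,\tilde O)]\le2L/3$. The hypothesis of Theorem 3.3 must then fail, and $V(r)\ge\bar V(r)$ gives the bound.

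*Upper bound for $L\ge4C_0\log N$.* Use the uniform case with $b=\lfloor L/(2C_0\log N)\rfloor\in[2,N]$. Then $L(r)\le L$ and $V(r)\le2C_0\log N/\log b$. The claim follows from
$$\log(1+L/\log N)\le\log(1+4C_0b)\le C\log b.$$

*Upper bound for $2\le L<4C_0\log N$.* Use the Gaussian case with $\sigma^2=16C_0^2(\log N)/L\ge4$. Then $L(r)\le1+\sqrt L/4+L/16\le L$ and $V(r)\le C(\log^2N)/L$. The claim follows from $\log(1+z)\le z$. ∎

### C.2 Proof of Theorem 3.2

*Upper bound.* Multinomial resampling gives $V_N^\star(1+\varepsilon)\le N/4$. For $\varepsilon>0$, use the Gaussian case with $\sigma^2=4C_0^2\varepsilon^{-2}\log N$. It has $L(r)\le1+\varepsilon$ and $V(r)\le C\varepsilon^{-2}\log^2N$.

*Lower bound.* Theorem 3.1 gives $V_N^\star(1+\varepsilon)\ge V_N^\star(2)\ge c\log^2N$. It remains to show that $V(r)\ge c\min\{N,\varepsilon^{-2}\}$ when $L(r)\le1+\varepsilon$ and $\varepsilon\le1/16$.

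Let $n=\min\{N-1,\lfloor(16\varepsilon)^{-2}\rfloor\}$. Let $\mu$ put weight $1/(2N)$ on each of $x^1<\cdots<x^n$, and the remainder on $x^{n+1}>x^n$. For $A\subset1{:}n$, let $\tilde\mu$ move the weight of the particles in $(1{:}n)\setminus A$ to $x^{n+1}$. Then $\Delta:=N\|\mu-\tilde\mu\|\le n/2$.

Under an optimal coupling, $\sum_i\mathbb E|O^i-\tilde O^i|\le2(1+\varepsilon)\Delta$. By Jensen's inequality, the indices outside $A$ contribute at least $2\Delta$. The indices in $A$ thus contribute at most $\varepsilon n$. Moreover, $\sum_{i\in A}(\tilde O^i-\frac12)$ is a centred cumulative count for $\tilde\mu$. Hence
$$\mathbb E\Big|\sum_{i\in A}(O^i-\tfrac12)\Big|\le\sqrt{V(r)}+\varepsilon n.$$
Applying this to $A$ and to its complement shows that, for any signs $\beta_i=\pm1$,
$$\mathbb E\Big|\sum_{i=1}^n\beta_i(O^i-\tfrac12)\Big|\le2\sqrt{V(r)}+2\varepsilon n.$$

Average over independent uniform signs. Khintchine's inequality states that $\mathbb E|\sum_i\beta_iz_i|\ge(\sum_iz_i^2/3)^{1/2}$. Since $|O^i-\frac12|\ge\frac12$, the averaged left-hand side is at least $\sqrt n/4$. Therefore
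$$\sqrt{V(r)}\ge\sqrt n/8-\varepsilon n\ge\sqrt n/16.\qquad∎$$
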